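# Four-Certificate Minimax Rates from Weak Identification to Envelope Saturation in Bounded Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rate for a partially linear coefficient, given two public nuisance classes with approximation budgets $a,b$ and stochastic budgets $s,t$, is known when the residual treatment variance $v$ is fixed. We determine its dependence on $v$. With unit envelopes and $\lambda^2=v(1-v)$, the worst-pair expected absolute risk has order
$$1\wedge\Big[(nv)^{-1/2}+v^{-1}\min\{ab+at+s^2,\ ab+bs+t^2,\ a\lambda+s^2,\ \lambda^2\}\Big],$$
with constants free of $v$. This holds for all sample sizes and budgets when $v\ge1/2$, which settles the open transition to envelope saturation. It also holds for every smaller $v$ outside the window $1<nv<\log^2(en)$, which gives the sharp rate under weak identification. Inside the window the formula is correct up to a factor $\sqrt{\log(en)}$, and an example shows that this factor is needed. One rule attains the upper bound without knowing the budgets, the variance, or the complexity constant. The lower bound hides a sparse confounder in the graph of a random polynomial.

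## 1 Introduction

A partially linear coefficient is identified by the part of the treatment that the covariates do not explain. The variance $v$ of that part controls both the sampling error and the effect of nuisance errors. We find the joint minimax rate in $v$, the sample size, and the four nuisance budgets.

The existing sharp results hold $v$ fixed. Write $q=n^{-1/2}$. Hu and Simchi-Levi (2026) and Anonymous (2026) prove that the rate is
$$q+W,\qquad W=ab+\min\{at+s^2,\ bs+t^2\},$$
matching the upper bound of Gu (2026). The two ends of the variance range were left open. Anonymous (2026) asks for the joint rate as $v$ approaches the squared envelope, which we normalize to one. Hu and Simchi-Levi (2026) ask what happens under weak identification, where $v\to0$.

Near saturation the known bounds are polynomially far apart. Put $\omega=1-v$. Tracking the constants in Anonymous (2026) gives the lower bound $q+\omega W$ and the upper bound $q+W\wedge\omega$. At $(a,s,b,t)=(\omega,0,1,0)$ with $\omega=n^{-1/4}$, these have orders $n^{-1/2}$ and $n^{-1/4}$. The true rate is $n^{-3/8}$.

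Our first result (Section 3) describes both ends through the single scale $\lambda^2=v(1-v)$. It is also uniform as the constant in the complexity certificate tends to zero, a third limit in which the earlier constants degenerate.

Our second result (Section 5) is adaptation to the variance. The budget-free rule of Anonymous (2026) needs a variance floor and the complexity constant. Ours needs neither, and its risk is governed by the variance of the actual law.

## 2 Experiment and certificates

We use the experiment of Anonymous (2026). The covariate takes values in a fixed infinite standard Borel space. We observe $N=2n$ iid copies of $(X,T,Y)$ with
$$T=\pi_0(X)+u,\qquad Y=\beta_0T+\mu_0(X)+\varepsilon,\qquad \mathbb E(u\mid X)=\mathbb E(\varepsilon\mid X,T)=0 .$$
Here $|\beta_0|\le3$, each of $T,Y,\mu_0,\pi_0,u,\varepsilon$ is bounded by one in absolute value, and $v(P)=\mathbb Eu^2\in[v_-,v_+]$.

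A public pair $\Gamma$ consists of classes $\mathcal G_\mu,\mathcal G_\pi$ with envelope $G$. Each has an ordered countable core of measurable members, and every member is a pointwise limit of a core sequence. Let $\Delta\mathcal G=\mathcal G-\mathcal G$, let $\|\cdot\|_2$ be the $L_2(P_X)$ norm, and let $\epsilon_i$ be independent Rademacher signs. Using outer expectation, put
$$\mathfrak R(r;\mathcal F)=\mathbb E^*\sup_{f\in\mathcal F,\ \|f\|_2\le r}\Big|\frac1n\sum_{i=1}^n\epsilon_if(X_i)\Big| .$$
For $(a,s,b,t)\in[0,1]^4$ and $c_{\rm rad}>0$, the certificates are
$$\inf_{g\in\mathcal G_\mu}\|g-\mu_0\|_2\le a,\qquad \mathfrak R(r;\Delta\mathcal G_\mu)\le3c_{\rm rad}\,sr\quad(r\ge s,\ r>0),$$
and the same conditions for $(\mathcal G_\pi,\pi_0,b,t)$. Let $\mathcal P(\Gamma)$ be the set of laws satisfying all these conditions, and define
$$R=\sup_{\Gamma:\,\mathcal P(\Gamma)\ne\varnothing}\ \inf_{\widehat\beta\ \rm Borel}\ \sup_{P\in\mathcal P(\Gamma)}\mathbb E_P|\widehat\beta-\beta(P)| .$$

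The unit envelope loses no generality. Dividing the treatment and outcome by a general envelope $B_0$ preserves $\beta_0$. It divides the budgets and $G$ by $B_0$, divides $v_\pm$ by $B_0^2$, and multiplies $c_{\rm rad}$ by $B_0$. No law exists when $v_->1$.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $G$ and $c_{\rm rad}\vee1$.

## 3 The uniform rate and its two boundaries

Define the effective stochastic budgets and a logarithmic scale by
$$\sigma=s\sqrt{c_{\rm rad}\wedge1},\qquad\tau=t\sqrt{c_{\rm rad}\wedge1},\qquad h^2=\frac{\log(en)}n .$$
From now on $W=ab+\min\{a\tau+\sigma^2,\ b\sigma+\tau^2\}$. For $0<v\le1$ and $\lambda=\sqrt{v(1-v)}$, put
$$\Phi(v)=\min\{W,\ a\lambda+\sigma^2,\ \lambda^2\},\qquad \Psi(v)=1\wedge\Big\{\frac1{\sqrt{nv}}+\frac{\Phi(v)}v\Big\}.$$

**Theorem 1 (Uniform minimax law).** *For every $n\ge1$, every budget tuple, every $0<v_-\le1$ and every $v_+\ge v_-$,*
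$$\Psi(v_-)\ \lesssim\ R\ \lesssim\ \Psi(v_-)+\Big(1\wedge\frac{h^2}{v_-}\Big).\tag{1}$$
*In particular, $R\asymp\Psi(v_-)$ in each of the following cases:*

1. *$v_-\ge1/2$;*
2. *$nv_-\ge\log^2(en)$ or $nv_-\le1$;*
3. *$\sigma\wedge\tau\ge h$.*

*In all cases, $R\lesssim\sqrt{\log(en)}\,\Psi(v_-)$.*

Sections 4 and 5 establish (1). In cases 1 and 2 its last term is at most a constant times $1\wedge(nv_-)^{-1/2}$. In case 3 with $v_-<1/2$, we have $\Phi(v_-)\ge h^2\wedge(v_-/2)$. The final assertion follows from $1\wedge x\le1\wedge\sqrt x$.

Case 3 corresponds to the convention of Gu (2026) and Gu et al. (2026), whose stochastic errors have a floor of order $h$. Under that convention the rate is sharp at every variance.

For fixed $v_-\in(0,1)$ and $c_{\rm rad}$, Theorem 1 reduces to the known interior rate $q+W$. At $v_-=1$ it gives $q$. The following corollary reads off the two limits.

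**Corollary 2 (Saturation and weak identification).** *If $\omega=1-v_-\in[0,1/2]$, then for all $n$ and all budgets,*
$$R\asymp q+\min\{W,\ a\sqrt\omega+\sigma^2,\ \omega\}.$$
*If $\log^2(en)/n\le v_-\le1/2$, then*
$$R\asymp1\wedge\Big[\frac1{\sqrt{nv_-}}+\min\Big\{\frac W{v_-},\ \frac a{\sqrt{v_-}}+\frac{\sigma^2}{v_-}\Big\}\Big].$$
*Along sequences in the second regime with $n\to\infty$, the risk tends to zero if and only if $W\wedge(a+\sigma)^2=o(v_-)$.*

**The logarithmic window.** The last term in (1) cannot be deleted.

**Proposition 3.** *Let $G=c_{\rm rad}=1$ and $(a,s,b,t)=(0,n^{-1/2},1,0)$. For all sufficiently large $n$ and all $1\le nv_-\le\log^2(en)$,*
$$R\gtrsim1\wedge\frac{h^2}{v_-},\qquad\text{whereas}\qquad\Psi(v_-)\le\frac2{\sqrt{nv_-}} .$$

At $nv_-=\log(en)$, the ratio $R/\Psi(v_-)$ therefore has order $\sqrt{\log(en)}$. Appendix C gives the proof.

**The envelope inequality.** We use one observation from Anonymous (2026). Where $\pi_0\ge0$, take conditional expectations in $(1+u)(1-\pi_0-u)\ge0$, and argue symmetrically elsewhere. This gives
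$$|\pi_0|\le\mathbb E(1-u^2\mid X),\qquad|\pi_0|-\pi_0^2\le\mathbb E(1-T^2\mid X)\le\mathbb E(1-u^2\mid X).\tag{2}$$

## 4 Lower bounds from a hidden sparse confounder

Write $v=v_-$. Every law in this section has residual variance exactly $v$, and its outcome takes the values $\pm1/2$. Such an outcome is determined by its conditional mean and satisfies $|\varepsilon|\le1$.

We use the standard two-mixture bound. Suppose two mixtures of $N$-fold products of laws in $\mathcal P(\Gamma)$ have total variation distance at most $1/2$. Suppose also that every coefficient in one exceeds every coefficient in the other by at least $\beta_*$. Thresholding an estimator in the middle of the gap shows that $R\ge\beta_*/8$.

**The parametric term.** Take zero classes and nuisances, a constant covariate, and $T=\pm\sqrt v$ with equal probabilities. Compare the coefficients $0$ and $\beta_*=\{1\wedge(nv)^{-1/2}\}/8$. The one-observation $\chi^2$ divergence is $4\beta_*^2v\le1/(16n)$, so the $N$-sample divergence is below one. Hence
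$$R\gtrsim1\wedge(nv)^{-1/2}.\tag{3}$$
This proves the lower bound for $v=1$. Assume now that $v<1$.

By (2), the propensity is small in $L_1$ near saturation. We therefore concentrate it on a small set. That set must be hidden, since otherwise the learner could discard the observations in it. We first build the treatment from a latent label, and then encode the label in the covariate.

**A treatment channel for every variance.**

**Lemma 4.** *Let $p,d\in(0,1/2]$ satisfy $pd\le\lambda^2/4$, and put $\alpha=pd/(v+pd^2)$. There is a finitely supported pair $(Z,T)$, with $Z\in\{-1,0,1\}$ and $\Pr(Z=\pm1)=p/2$, such that*
$$\mathbb E(T\mid Z)=dZ,\quad\mathbb E(Z\mid T)=\alpha T,\quad|T|\le1,\quad|T-dZ|\le1,\quad\mathbb E(T-dZ)^2=v .$$

*Proof.* Put $m=v+pd^2$. The hypothesis gives $1-m\ge2pd$ and $\alpha\le1/4$. Set
$$w=m\wedge(1-p),\qquad L=\sqrt{\frac{m-w}{1-w}},\qquad\vartheta=\frac{p-\alpha w}{1-w}\le1 .$$
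We claim that $L\le1-d$ and $\vartheta\ge\alpha L$. If $m\le1-p$, then $L=0$ and $\alpha w=pd\le p$. Otherwise $L^2=1-(1-m)/p\le1-2d$. In that case $m>1/2$, so $\alpha\le p$ and $\vartheta\ge\alpha$.

With probability $w$, set $T'=1$ and draw $Z'\sim{\rm Bernoulli}(\alpha)$. Otherwise set $T'=L$, and let $Z'=\pm1$ with probabilities $(\vartheta\pm\alpha L)/2$ and $Z'=0$ with the remaining probability. Multiply $(Z',T')$ by an independent fair sign to obtain $(Z,T)$.

Then $\Pr(Z\ne0)=p$, $\mathbb E(Z\mid T)=\alpha T$ and $\mathbb ET^2=m$. Thus $\mathbb E(ZT)=\alpha m=pd$, and symmetry gives $\mathbb E(T\mid Z)=dZ$. The residual variance is $m-pd^2=v$. Finally, either $|T|\le1-d$, or $|T|=1$ and $Z\in\{0,T\}$. In both cases $|T-dZ|\le1$. ∎

**Encoding the label.** Suppose $np\ge1$ and put $k=\lceil16np\rceil$. Let $\mathbb F$ be a large prime field, and embed $\mathbb F^2$ in the covariate space. For a polynomial $\phi$ over $\mathbb F$ of degree less than $k$, define
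$$\zeta_\phi(x,y)=\mathbf 1\{y=\phi(x)+1\}-\mathbf 1\{y=\phi(x)-1\},$$
extended by zero off $\mathbb F^2$.

Start from any triple $(Z,T,Y)$ with $Z$ as above, and draw an independent uniform $U\in\mathbb F$. Set $V=Z$ if $Z\ne0$, and otherwise draw $V$ uniformly from $\mathbb F\setminus\{\pm1\}$. Let
$$X=(U,\ \phi(U)+V),$$
and call the law of $(X,T,Y)$ $P_\phi$. Under $P_\phi$ we have $\zeta_\phi(X)=Z$, and $X$ is independent of $(T,Y)$ given $Z$.

**Lemma 5.** *For a sufficiently large field, the following hold.*

*(i) The uniform mixture of the laws $P_\phi^{\otimes N}$ is within total variation $1/4$ of $\{{\rm Unif}(\mathbb F^2)\otimes{\rm Law}(T,Y)\}^{\otimes N}$.*

*(ii) Let $\mathcal D_d=\{0\}\cup\{d\zeta_\psi:\deg\psi<k\}$ for $d>0$. Under every $P_\phi$, $\mathfrak R(r;\Delta\mathcal D_d)\le38dp$ for all $r$.*

*Proof.* (i) Drawing $V_i$ uniformly from all of $\mathbb F$ when $Z_i=0$ changes the law by at most $2N/|\mathbb F|$. Outside an event of probability $N^2/|\mathbb F|+1/8$, the $U_i$ are distinct and at most $k$ labels are nonzero. A uniform polynomial of degree less than $k$ has independent uniform values at any $k$ distinct points. So in this case the second coordinates of all the $X_i$ are iid uniform, conditionally on all the $(U_i,Z_i,T_i,Y_i)$.

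(ii) Among $n$ observations, the probability that some $\zeta_\psi$ is nonzero at $k+1$ points with $Z_i=0$ is at most
$$|\mathbb F|^k\binom n{k+1}\Big(\frac2{|\mathbb F|-2}\Big)^{k+1}.$$
This is at most $1/n$ for a large field. Hence
$$\mathbb E\max_\psi\sum_{i\le n}|\zeta_\psi(X_i)|\le np+k+1\le19np,$$
and the triangle inequality finishes the proof. ∎

**One family for all four interactions.** Call $(x,y)\in[0,1]^2$ *admissible* if
$$\big[x\le a\ \text{ or }\ x(x\vee y)\le\sigma^2\big]\quad\text{and}\quad\big[y\le b\ \text{ or }\ y(x\vee y)\le\tau^2\big].$$
We show that
$$R\gtrsim xy/v\qquad\text{for every admissible pair with }y(x\vee y)\le\lambda^2.\tag{4}$$

Assume $xy>0$, and put
$$c_0=\frac{G\wedge1}8,\qquad p=\frac{(x\vee y)^2}2,\qquad d_\mu=\frac{c_0x}{x\vee y},\qquad d_\pi=\frac{c_0y}{x\vee y}.$$
If $np<1$, then $xy/v\le1\wedge2/(nv)$ and (3) suffices. Otherwise apply Lemma 4 with $d=d_\pi$, and consider the two outcome laws
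$$\mathbb E(Y\mid Z,T)=d_\mu Z\qquad\text{and}\qquad\mathbb E(Y\mid Z,T)=d_\mu\alpha T .$$
After encoding, these are partially linear models with
$$(\beta_0,\mu_0,\pi_0)=(0,\ d_\mu\zeta_\phi,\ d_\pi\zeta_\phi)\qquad\text{and}\qquad(d_\mu\alpha,\ 0,\ d_\pi\zeta_\phi).$$
Both have $\mathbb E(Y\mid T)=d_\mu\alpha T$, so they share the law of $(T,Y)$. By Lemma 5(i), their mixtures over $\phi$ are within total variation $1/2$.

If $x\le a$, publish $\mathcal G_\mu=\{0\}$. Its approximation error is at most $d_\mu\sqrt p\le a$. Otherwise publish $\mathcal G_\mu=\mathcal D_{d_\mu}$. This class contains all the outcome truths, has envelope at most $G$, and has difference complexity at most
$$38d_\mu p\le3x(x\vee y)\le3c_{\rm rad}s^2 .$$
Choose $\mathcal G_\pi$ in the same way, using $(y,b,d_\pi,t)$. All four certificates hold under every component law. Since $pd_\pi^2\le v$, the coefficient gap is $d_\mu\alpha\ge c_0^2xy/(4v)$. This proves (4).

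**Assembly.** The four pairs
$$(a,b),\qquad(a\wedge\tau,\ \tau),\qquad(\sigma,\ b\wedge\sigma),\qquad(\sigma\wedge\tau,\ \sigma\wedge\tau)$$
are admissible, and remain so when $y$ is decreased. Let $M$ be the largest value of $x(y\wedge\lambda)$ among them. Replacing $y$ by $\min\{y,\lambda,\lambda^2/x\}$ in (4) gives $R\gtrsim(M\wedge\lambda^2)/v$. It remains to check that $\Phi(v)\le3M$ when $M<\lambda^2$.

- If $b>\lambda$, the first and third pairs give $a\lambda\le M$ and $\sigma^2\le M$.
- If $\tau>\lambda$, the second and fourth pairs give the same two inequalities.
- If $b\vee\tau\le\lambda$, no $y$ is truncated, and by symmetry we may assume $\sigma\le\tau$. For $a\le\tau$ we have $W\le ab+a\tau+\sigma^2\le3M$. For $a>\tau$ we have $W\le ab+b\sigma+\tau^2\le2ab+\tau^2\le3M$.

Together with (3), this proves the lower bound in (1).

## 5 Calibration without budget or variance inputs

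**Theorem 6 (Adaptation to budgets and variance).** *For each $(\Gamma,G,n)$ there is one Borel rule $\widehat\beta$, using none of $a,s,b,t,v_-,v_+,c_{\rm rad}$, such that for all values of these parameters and every compatible law $P$,*
$$\mathbb E_P|\widehat\beta-\beta(P)|\lesssim\Psi(v)+\Big(1\wedge\frac{h^2}v\Big),\qquad v=v(P).$$

The right side is nonincreasing in $v$, because
$$\frac{\Phi(v)}v=\min\Big\{\frac Wv,\ a\sqrt{\frac{1-v}v}+\frac{\sigma^2}v,\ 1-v\Big\}.$$
Theorem 6 therefore implies the upper bound in (1).

**Empirical tolerances.** Split the sample into a main half and an auxiliary half, with averages $P_1$ and $P_2$. Put $S=P_1+P_2$ and $\|x\|^2=P_1x^2$, and let ${\rm dist}$ refer to $\|\cdot\|$. Identify a function with its vector of $N$ sampled values, and a class with the closure of the set of those vectors. This closure is compact and the core is dense in it.

For bounded $F\subset\mathbb R^N$, define the offset complexity
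$$\mathcal O_\theta(F)=\mathbb E_\epsilon\sup_{f\in F\cup\{0\}}\{S(\epsilon f)-\theta Sf^2\}.$$
Let $\delta=1/100$ and $\mathcal H=\mathcal G_\pi\cup\{0\}$, and set
$$\kappa_\nu=K\{\mathcal O_\theta(\Delta\mathcal G_\nu)+h^2\},\qquad\nu\in\{\mu,\pi\}.$$
The constants $\theta$ and $K$ depend only on $G$ and are fixed in Lemma 10.

**Step 1: joint fit.** Let $(\bar\beta,\widehat g)$ be the first pair, among rational $\gamma\in[-3,3]$ and core members $g\in\mathcal G_\mu$, that minimizes $P_2(Y-\gamma T-g)^2$ to within $1/n$.

**Step 2: outcome edit.** On the main half, let $\widehat\eta$ minimize $\|\eta-\widehat g\|$ over $\eta\in[-4,4]^n$ subject to
$$|P_2\{(Y-\bar\beta T)f\}-P_1(\eta f)|\le Sf^2+\kappa_\pi\qquad(f\in\Delta\mathcal H).\tag{5}$$
Use zero if no vector is feasible. On the auxiliary half put $\widehat\eta=\widehat g$.

**Step 3: choice of anchor.** Put $\widehat v={\rm dist}(T,\mathcal H)^2$. Let $\mathcal A=\mathcal H$ if $\widehat v\wedge(1-\widehat v)\ge\kappa_\pi$, and $\mathcal A=\{0\}$ otherwise.

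**Step 4: propensity edit.** Let $\widehat\pi$ minimize
$$\frac{{\rm dist}(\pi,\mathcal A)}{{\rm dist}(\pi,\mathcal A)+\|T-\pi\|}\tag{6}$$
over $\pi\in[-1,1]^n$. The constraints are, for all $f\in\Delta\mathcal H$, $g\in\mathcal G_\mu$ and $|\gamma|\le6$,
$$|P_1\{(T-\pi)f\}|\le\delta(Sf^2+\kappa_\pi),\tag{7}$$
$$|P_1\{(T-\pi)(\gamma\pi+g-\widehat\eta)\}|\le S(\gamma T+g-\widehat\eta)^2+\kappa_\mu,\tag{8}$$
$$P_1|\pi|\le\|\pi\|^2+2P_1(1-T^2)+2h^2.\tag{9}$$

With $r=T-\widehat\pi$ and $\Pi$ denoting clipping, the output is
$$\widehat\beta=\Pi_{[-3,3]}\Big[\bar\beta+\frac{P_1\{r(Y-\bar\beta T-\widehat\eta)\}}{\|r\|^2}\Big].$$
If $\|T\|=0$ or $\|r\|=0$, output zero.

The vector $\pi=T$ is always feasible. The denominator of (6) is at least ${\rm dist}(T,\mathcal A)$, which is positive when $\|T\|>0$. Both edits thus minimize a Borel objective, continuous in the decision variable, over compact sets with a Borel graph. Such problems admit Borel minimizers (Brown and Purves, 1973, Corollary 1).

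**Role of the new steps.** The ratio (6) keeps $\|r\|$ above $\|u\|/3$, so no variance floor has to be supplied. Constraint (8) is penalized by the joint prediction error. That error remains small under weak identification even when the errors in $\bar\beta$ and $\widehat g$ are separately large. Constraint (9) is an empirical form of (2) and produces the cap $\lambda^2$ near saturation. Step 3 discards the propensity class only when its total error is at least of order $\lambda$. Appendix B proves Theorem 6.

## 6 Related work, limitations, and conclusion

Gu (2025) posed the four-budget problem. Gu et al. (2026) obtained the one-class rate $q+a+s^2$, and Gu (2026) obtained the two-class upper bound. Hu and Simchi-Levi (2026) and Anonymous (2026) matched it at fixed variance. The latter paper also treats exact saturation and proves the bound $q+\omega$. For known budgets, the branch $a\sqrt\omega+\sigma^2$ near saturation can be read from these upper bounds by taking $\mathcal G_\pi=\{0\}$. At that end our contributions are the matching lower bound and adaptation. Under weak identification both bounds are new, to our knowledge.

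The four admissible pairs in Section 4 are the four configurations used in those two lower bounds. Keeping one propensity under both hypotheses follows Anonymous (2026). Both papers use orthogonal sign dictionaries, which we replace by Lemmas 4 and 5. The independence property of random polynomials is classical and underlies Shamir's (1979) secret sharing.

Our rule builds on double calibration (Liu et al., 2023), the cross-sample edit of Gu (2026), and the minimum-distance comparison of Anonymous (2026). Offset complexity is due to Liang et al. (2015). Lemma 7 is a fixed-design relative of the concentration bound of Kanade et al. (2022).

**Limitations.** In the window $1<nv_-<\log^2(en)$ with $\sigma\wedge\tau<h$, we determine the risk for general budgets only up to the factor $\sqrt{\log(en)}$. Constants may depend on $G$ and on large values of $c_{\rm rad}$. The covariate law in Section 4 depends on the hidden polynomial. The experiment permits this, but we do not claim the uniform law for a prescribed marginal. The estimator is a Borel rule, with no guarantee of efficient computation.

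**Conclusion.** The scale $v(1-v)$ joins the weakly identified, interior, and saturated regimes in one minimax law. A single rule attains it without knowing which regime holds.

## A Offset-process tools

We use three published inequalities.

- **Contraction** (Meir and Zhang, 2003, Lemma 5). For 1-Lipschitz maps $\varphi_i$, a bounded set $F\subset\mathbb R^N$, and a bounded function $\psi$ on $F$,
$$\mathbb E\sup_{f\in F}\Big\{\sum_i\epsilon_i\varphi_i(f_i)+\psi(f)\Big\}\le\mathbb E\sup_{f\in F}\Big\{\sum_i\epsilon_if_i+\psi(f)\Big\}.$$
- **Convex concentration** (Talagrand, 1995, Section 4.1). Let $\xi$ have independent coordinates in $[-1,1]$, and let $E$ be closed and convex with $\Pr(\xi\in E)\ge1/2$. The Euclidean distance from $\xi$ to $E$ exceeds $y$ with probability at most $2e^{-y^2/16}$.
- **Bounded suprema** (Bartlett et al., 2005, Theorem 2.1). Let a countable class have envelope $L$, variances at most $V$, and Rademacher average $\mathcal R=\mathbb E\sup_fP_n(\epsilon f)$. With probability at least $1-e^{-x}$,
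$$\sup_f(P_n-P)f\le4\mathcal R+\sqrt{2Vx/n}+8Lx/(3n).$$

**Lemma 7 (Offset concentration).** *Let $F\subset\mathbb R^N$ be bounded. Let the $\xi_i\in[-1,1]$ be independent and centered, and let the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. With probability at least $1-4/(en)$, every $f\in F$ satisfies*
$$|S\{\xi\varphi(f)\}|\le2\mathcal O_\theta(F)+2\theta Sf^2+4h^2/\theta .$$

*Proof.* The function $H(\xi)=\sup_{f\in F\cup\{0\}}[S\{\xi\varphi(f)\}-\theta Sf^2]$ is nonnegative, continuous and convex. Given $\xi$, draw independent signs with means $\xi_i$. Unconditionally they are independent Rademacher signs. Jensen's inequality and contraction therefore give $\mathbb EH(\xi)\le\mathcal O_\theta(F)$.

The convex set $\{H\le2\mathcal O_\theta(F)\}$ has probability at least $1/2$. With probability at least $1-2/(en)$, it contains a point $\xi'$ with $S(\xi-\xi')^2\le16h^2$. For that point, $S\{(\xi-\xi')\varphi(f)\}\le\theta Sf^2+4h^2/\theta$. Repeat the argument for $-\xi$. ∎

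**Lemma 8 (Translates along a segment).** *Let $0<\theta\le1$, let $\mathcal G\subset\mathbb R^N$ be compact, and fix $y\in\mathbb R^N$ and $w\in[-1,1]^N$. For $F=\{\pm(g+y+\gamma w):g\in\mathcal G,\ |\gamma|\le6\}$,*
$$\mathcal O_{10\theta}(F)\le\mathcal O_\theta(\Delta\mathcal G)+C_\theta h^2 .$$

*Proof.* Round $\gamma$ to the grid $\{l/n:|l|\le6n\}$. This changes $f=g+y+\gamma w$ to a vector $f'$ with $|S\{\epsilon(f-f')\}|\le2/n$ and $Sf'^2\le2Sf^2+4/n^2$.

Let $f_l$ be a shortest vector in the translate $\mathcal G+y+(l/n)w$ that contains $f'$. Then $f'-f_l\in\Delta\mathcal G$ and $S(f'-f_l)^2+Sf_l^2\le5Sf'^2$. Hence
$$|S(\epsilon f')|-5\theta Sf'^2\le\sup_{x\in\Delta\mathcal G}\{S(\epsilon x)-\theta Sx^2\}+\max_l\{|S(\epsilon f_l)|-\theta Sf_l^2\}_+ .$$
For each $l$ and each sign, $\mathbb E\exp[2\theta n\{\pm S(\epsilon f_l)-\theta Sf_l^2\}]\le1$. The last maximum therefore has mean at most $\log(24n+3)/(2\theta n)$. ∎

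**Lemma 9 (Size of the tolerances).** *For fixed $\theta\le1$ and $K$, we have $\mathbb E\kappa_\mu\lesssim\sigma^2+h^2$ and $\mathbb E\kappa_\pi\lesssim\tau^2+h^2$.*

*Proof.* We treat $\kappa_\mu$ and work with the countable difference core. Splitting $S$ into its halves gives
$$\mathbb E\mathcal O_\theta(\Delta\mathcal G_\mu)\le2\,\mathbb E\sup_fP_1(\epsilon f-\theta f^2).$$
The certificate and monotonicity give $\mathfrak R(r;\Delta\mathcal G_\mu)\le3c_{\rm rad}s(r\vee s)\lesssim\sigma(r+\sigma)$ for every $r>0$.

On $\{\|f\|_2\le r\}$, the functions $\epsilon f-\theta f^2$ are bounded, have mean $-\theta\|f\|_2^2$, and have variance $\lesssim r^2$. By contraction, their Rademacher average is $\lesssim\sigma(r+\sigma)$.

Apply the bounded-supremum inequality with $x=2\log(en)$ at the $O(\log(en))$ radii $h,2h,4h,\dots$ needed to reach $2G$. Every $f$ lies in one of these balls with $r\le2\|f\|_2+h$. Outside an event of probability $O(1/n)$, every $f$ thus satisfies
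$$P_1(\epsilon f-\theta f^2)\le C(\sigma+h)\|f\|_2+C(\sigma^2+h^2)-\theta\|f\|_2^2\lesssim\sigma^2+h^2 .$$
On the exceptional event the supremum is at most $2G$. ∎

## B Proof of the adaptive upper bound

Fix a compatible law and write $v=v(P)$. Since the loss is at most six, we may assume $v\ge32h^2$.

Choose a fixed $g_0\in\mathcal G_\mu$ with $\|\mu_0-g_0\|_2\le a+1/n$. Let $f_0\in\mathcal H$ be a point nearest to $\pi_0$ in $\|\cdot\|$, selected measurably from the covariates. Put
$$j_0=\mu_0-g_0,\qquad a_*^2=Sj_0^2,\qquad b_*=\|\pi_0-f_0\|,$$
$$A^2=a_*^2+\kappa_\mu,\qquad B^2=b_*^2+\kappa_\pi,\qquad\Lambda^2=\lambda^2+h^2 .$$
Also put
$$\gamma_0=\beta_0-\bar\beta,\qquad m_0=\mathbb E(Y\mid X),\qquad\eta_0=m_0-\bar\beta\pi_0=\mu_0+\gamma_0\pi_0 .$$
Thus $|\gamma_0|\le6$ and $|\eta_0|\le4$. Let $T^\circ$ equal $\pi_0$ on the main half and $T$ on the auxiliary half.

Let $\mathcal F_X$ be generated by the auxiliary data and the main covariates. Steps 1 and 2 are $\mathcal F_X$-measurable. Given $\mathcal F_X$, the main $u_i$ are independent and centered.

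### B.1 The probability event

**Lemma 10.** *There are $\theta\le1$ and $K\ge1$, depending only on $G$, such that the following hold with probability $1-O(1/n)$. They hold simultaneously for all $f\in\Delta\mathcal H$, $j=\gamma T+\mu_0-g$ and $k=\gamma T^\circ+g-\widehat\eta$, where $g\in\mathcal G_\mu$ and $|\gamma|\le6$.*

- **(E1)** $Sf^2\le3\|f\|^2+\kappa_\pi$ *and* $Sj^2\le3P_2j^2+\kappa_\mu$.
- **(E2)** $|P_2(\varepsilon j)|\le\delta(Sj^2+\kappa_\mu)$ *and* $|P_1(uk)|\le\delta(Sk^2+\kappa_\mu)$.
- **(E3)** *Each of* $|P_1(uf)|$, $|P_2(Yf)-P_1(m_0f)|$ *and* $|P_2(Tf)-P_1(\pi_0f)|$ *is at most* $\delta(Sf^2+\kappa_\pi)$.
- **(E4)** $|P_1(ux)|\le\sqrt2\,h\|x\|\le\delta(\|x\|^2+\kappa_\mu\wedge\kappa_\pi)$ *for* $x\in\{\pi_0,\ \pi_0-f_0,\ \eta_0-\widehat g\}$.
- **(E5)** $\frac12\mathbb EV-h^2\le P_1V\le2\mathbb EV+h^2$ *for* $V\in\{u^2,\ 1-u^2,\ 1-T^2,\ |\pi_0|\}$, *and* $\pi_0$ *satisfies (9).*

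*Proof.* Lemma 8 applies to the classes of vectors $j$ and $k$. Since $\Delta\mathcal H\subset\Delta\mathcal G_\pi\cup\pm\mathcal G_\pi$, it also gives $\mathcal O_{10\theta}(\Delta\mathcal H)\le2\mathcal O_\theta(\Delta\mathcal G_\pi)+C_\theta h^2$.

Apply Lemma 7 with offset $10\theta$, setting the multipliers to zero on the unused half. For $P_2(\varepsilon j)$, condition on all covariates and treatments. For $P_1(uk)$, condition on $\mathcal F_X$. For $P_1(uf)$, $P_2(uf)$ and $\frac12P_2\{(Y-m_0)f\}$, condition on the covariates.

The remaining processes are $P_1-P_2$ applied to $f^2$, $j^2$, $m_0f$ and $\pi_0f$. Generate the data from an iid sample by swapping observations $i$ and $n+i$ according to independent fair signs. Condition on the unswapped sample. This fixes $Sf^2$, $Sj^2$ and the offset complexities. Each process is then a constant multiple of a difference of two processes of the form in Lemma 7. For the products use $\varphi_i(x)=m_0(X_i)x$ or $\pi_0(X_i)x$. For the squares use $\varphi_i(x)=(x^2\wedge L^2)/(2L)$ with $L=7+2G$.

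With probability $1-O(1/n)$, each of these processes, at its index $x$, is therefore bounded by
$$C_G\{\theta Sx^2+\mathcal O_\theta(\Delta\mathcal G_\nu)+C_\theta h^2\}$$
for the relevant $\nu$. Choose $\theta$ small and then $K$ large, so that this is at most $\frac\delta2(Sx^2+\kappa_\nu)$. Statements (E1)–(E3) follow.

Statement (E4) is Hoeffding's inequality given $\mathcal F_X$, with $K\ge\delta^{-2}$.

For $V\in[0,1]$ we have $\mathbb Ee^{V}\le e^{2\mathbb EV}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. Markov's inequality gives the first part of (E5). The lower-tail bound for $1-T^2$, applied conditionally on the covariates and combined with (2), gives the second. ∎

Through Section B.4 we work on this event. By (E5), $\|u\|^2\ge v/4\ge8h^2$.

### B.2 The outcome edit and feasibility of the truth

Put $\widehat j=\gamma_0T+\mu_0-\widehat g$. Step 1 gives
$$P_2\widehat j^{\,2}\le P_2j_0^2+2P_2\{\varepsilon(j_0-\widehat j)\}+1/n .$$
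By (E1) and (E2), $S\widehat j^{\,2}\lesssim A^2$. On the main half $\widehat j=\gamma_0u+(\eta_0-\widehat g)$, so (E4) yields
$$\|\widehat j\|^2\ge\gamma_0^2\|u\|^2+(1-12\delta)\|\eta_0-\widehat g\|^2-12\delta\kappa_\mu .$$
By (E3), $\eta_0$ satisfies (5), and hence $\|\widehat\eta-\widehat g\|\le\|\eta_0-\widehat g\|$. With $e_\eta=\eta_0-\widehat\eta$, we conclude that
$$|\gamma_0|\|u\|+\|\widehat\eta-\widehat g\|+\|e_\eta\|\lesssim A,\qquad|P_1(e_\eta f)|\le2(Sf^2+\kappa_\pi)\quad(f\in\Delta\mathcal H).\tag{10}$$

The truth $\pi_0$ is feasible in Step 4. Constraints (7) and (9) are part of the event. For (8), note that $Sk^2\le S(\gamma T+g-\widehat\eta)^2+12|P_1(uk)|$. Inserting this in (E2) gives (8), because $\delta/(1-12\delta)\le1$.

### B.3 The denominator

For $f\in\mathcal H$ we have $\|f-f_0\|\le2\|\pi_0-f\|$. So (E1), (E3) and (E4) give
$$|P_1\{u(\pi_0-f)\}|\le\delta(13\|\pi_0-f\|^2+3\kappa_\pi).$$
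Expanding $\|T-f\|^2$ and minimizing over $f$, we obtain
$$\|u\|^2+\tfrac12b_*^2-\tfrac12\kappa_\pi\le\widehat v\le\|u\|^2+\tfrac32B^2 .\tag{11}$$

Let $D_T$, $D_0$ and $\widehat D$ be the distances to $\mathcal A$ from $T$, $\pi_0$ and $\widehat\pi$. If $\mathcal A=\mathcal H$, then $D_T^2=\widehat v\ge\kappa_\pi$, and (11) gives $3D_T^2\ge\|u\|^2+D_0^2$. If $\mathcal A=\{0\}$, then (E4) gives $|P_1(u\pi_0)|\le\|u\|\|\pi_0\|/2$, and the same inequality follows. In both cases $D_T\ge(\|u\|+D_0)/3$.

Put $\varrho=\|r\|/\|u\|$. Comparing (6) at $\widehat\pi$ and $\pi_0$ shows that $\widehat D\le\varrho D_0$. The triangle inequality then gives $D_T\le\|r\|+\widehat D\le\varrho(\|u\|+D_0)$. Thus
$$\varrho\ge\frac13,\qquad\widehat D\le\varrho D_0,\qquad\frac v{\|r\|^2}\le\frac4{\varrho^2}.\tag{12}$$

### B.4 Four bounds for the same remainder

Put $e_\pi=\pi_0-\widehat\pi$, so that $r=u+e_\pi$. Before clipping, the estimation error equals $\{P_1(\varepsilon r)+Q\}/\|r\|^2$, where
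$$Q=P_1\{r(\gamma_0\widehat\pi+\mu_0-\widehat\eta)\}=P_1\{r(e_\eta-\gamma_0e_\pi)\}.\tag{13}$$
Define $\mathcal B=1\wedge(|Q|/\|r\|^2)$ and $\mathcal N=|P_1(uj_0)|+|P_1(ue_\eta)|$. We prove
$$v\mathcal B\lesssim\mathcal N+\min\{A^2+a_*B,\ \ B^2+b_*A,\ \ A^2+a_*\Lambda,\ \ \Lambda^2\}.\tag{14}$$

Apply (8) at $(\gamma_0,g_0)$. Its penalty is $S(\widehat j-j_0+\widehat g-\widehat\eta)^2\lesssim A^2$. The first form of $Q$ then gives $|Q|\lesssim A^2+|P_1(rj_0)|$, and so
$$|Q|\lesssim A^2+\min\{a_*\|r\|,\ \mathcal N+a_*\|e_\pi\|\}.\tag{15}$$

**The first two bounds when $\mathcal A=\mathcal H$.** Let $\widehat f\in\mathcal H$ be nearest to $\widehat\pi$. Write $e_\pi=f+z$ with $f=f_0-\widehat f\in\Delta\mathcal H$. By (12), $\|z\|\le4\varrho b_*$.

Both $\widehat\pi$ and $\pi_0$ satisfy (7), so (E1) gives
$$\|f\|^2=P_1(e_\pi f)-P_1(zf)\le2\delta(3\|f\|^2+2\kappa_\pi)+\|z\|\|f\| .$$
Hence $Sf^2\lesssim\varrho^2B^2$ and $\|e_\pi\|\lesssim\varrho B$. With (12) and (15), this proves the first bound.

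The second form of $Q$ expands as
$$Q=P_1(ue_\eta)+P_1(e_\eta f)-\gamma_0P_1(rf)+P_1(e_\eta z)-\gamma_0P_1(rz).$$
The second and third terms are $\lesssim\varrho^2B^2$ in absolute value, by (10) and (7). The last two total at most
$$(\|e_\eta\|+\varrho|\gamma_0|\|u\|)\,\|z\|\lesssim\varrho^2b_*A .$$
The factor $\varrho^2$ cancels by (12), which proves the second bound.

**The last two bounds when $v<1/2$.** Here $v\le2\Lambda^2$, so $\mathcal B\le1$ gives the fourth bound. Equations (12) and (15) give $v\mathcal B\lesssim A^2+a_*\sqrt v$, which implies the third.

**The last two bounds when $v\ge1/2$.** Here $\varrho\le6$ and $1-v\le2\lambda^2$. By (2) and (E5),
$$P_1(1-u^2)+P_1(1-T^2)+P_1|\pi_0|\lesssim\Lambda^2 .$$
In particular, $b_*\le\|\pi_0\|\lesssim\Lambda$.

We claim that $\|e_\pi\|\lesssim\Lambda$. If $\mathcal A=\{0\}$, this follows from $\|\widehat\pi\|\le\varrho\|\pi_0\|$. If $\mathcal A=\mathcal H$, then Step 3 and (11) give $\kappa_\pi\le1-\widehat v\le P_1(1-u^2)+\kappa_\pi/2$. Hence $B\lesssim\Lambda$, and $\|e_\pi\|\lesssim\varrho B\lesssim\Lambda$.

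Now (15) gives the third bound. Also $\|\widehat\pi\|\lesssim\Lambda$, so (9) gives $P_1|\widehat\pi|\lesssim\Lambda^2$. Since $|e_\eta|\le8$ and $|\gamma_0r|\le12$ on the main half, (13) yields
$$|Q|\le\mathcal N+20P_1|e_\pi|\lesssim\mathcal N+\Lambda^2 ,$$
which proves the fourth.

**The first two bounds when $\mathcal A=\{0\}$.** They follow from the last two once we show $\Lambda\lesssim B$. Recall that $h^2\le\kappa_\pi\le B^2$. If $\widehat v<\kappa_\pi$, then (11) gives $\lambda^2\le v\le4\|u\|^2\le6\kappa_\pi$. If $1-\widehat v<\kappa_\pi$, then (11) gives $P_1(1-u^2)\lesssim B^2$, and (E5) gives $\lambda^2\le1-v\lesssim B^2$. This completes the proof of (14).

### B.5 Expectations

On the event of Lemma 10, the loss is at most
$$6\mathcal B+\frac{|P_1(\varepsilon r)|}{\|r\|^2}\mathbf 1\{\|r\|^2\ge v/36\}.$$
The vector $r$ does not use the main outcomes. Conditioning on $\mathcal F_X$ and the main treatments bounds the mean of the second term by $6/\sqrt{nv}$.

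The vectors $j_0$ and $e_\eta$ are bounded and $\mathcal F_X$-measurable, so $\mathbb E\mathcal N\lesssim\sqrt{v/n}$. The complement of the event contributes $O(1/n)$.

We have $\mathbb Ea_*^2\le2(a+1/n)^2$ and $\mathbb Eb_*^2\le b^2$. By Lemma 9 and Cauchy–Schwarz, the minimum in (14) has mean at most a constant times
$$h^2+\min\{F_1+a^2,\ \ F_2+b^2,\ \ a\lambda+\sigma^2+a^2,\ \ \lambda^2\},$$
where $F_1=ab+a\tau+\sigma^2$ and $F_2=ab+b\sigma+\tau^2$.

The extra squares can be removed. If $a\le\max\{b,\sigma,\tau\}$, then $a^2\le F_1$. Otherwise $F_2+b^2\le3F_1$. With the symmetric statement, the smaller of the first two entries is at most $3W$. Likewise $a^2\le a\lambda$ if $a\le\lambda$, and $\lambda^2\le a\lambda$ otherwise.

The whole minimum is thus at most $3\Phi(v)$, and
$$\mathbb E|\widehat\beta-\beta_0|\lesssim\frac1{\sqrt{nv}}+\frac{\Phi(v)+h^2}v .$$
Since the loss is at most six, Theorem 6 follows. ∎

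## C The logarithmic window

We prove Proposition 3. Write $v=v_-$. The bound on $\Psi$ follows from $\Phi(v)\le1/n$. For the lower bound, put
$$J=\lfloor n^{1/4}\rfloor,\qquad d^2=\frac1{288}\Big(1\wedge\frac{\log J}{nv}\Big),\qquad p=\frac{4v}{1-d^2}\le8v,$$
and $\beta_j=d^2(1+j/J)$ for $1\le j\le J$.

**Laws.** Give mass $1-p$ to a point $x_0$, and spread mass $p$ uniformly over an embedded cube $\{-1,1\}^J$. Let $\zeta_j$ be the $j$th coordinate on the cube and zero elsewhere.

Under component $(\ell,j)$, with $\ell=\pm1$, set $T=1$ at $x_0$. On the cube let $T=\pm1/2$ with conditional mean $d\zeta_j/2$. The residual variance is $p(1-d^2)/4=v$. Let $Y=\pm1/2$ follow the model with
$$\beta_0=\ell\beta_j,\qquad\mu_0=-\ell\beta_j\Big(\mathbf 1_{\{x_0\}}+\frac{\zeta_j}{2d}\Big).$$
Its conditional mean vanishes at $x_0$ and is at most $2d$ in absolute value on the cube. All envelopes hold.

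**Certificates.** Publish $\mathcal G_\pi=\{0\}$, which is allowed because $b=1$. Let $\mathcal G_\mu$ consist of the $2J$ outcome truths.

For large $n$, every nonzero $f\in\Delta\mathcal G_\mu$ satisfies $|f|\le1$ and $2\|f\|_2\ge|f(x_0)|\ge d^2/J$. The localized complexity therefore vanishes for $r<d^2/(2J)$. For all other $r$,
$$\mathfrak R(r;\Delta\mathcal G_\mu)\le\frac{2r}{\sqrt n}+p\le r\Big(\frac2{\sqrt n}+\frac{16vJ}{d^2}\Big)\le\frac{3r}{\sqrt n}.$$
The last inequality holds for large $n$ because $vJ/d^2=O(n^{-3/4}\log^3n)$.

**Testing.** Let the reference law have the same covariate marginal, $T=1$ at $x_0$, a fair $T=\pm1/2$ on the cube, and an independent fair $Y=\pm1/2$. The likelihood ratio of component $(\ell,j)$ is one at $x_0$. On the cube it is
$$(1+2d\zeta_jT)\Big\{1+4\ell\beta_jY\Big(T-\frac{\zeta_j}{2d}\Big)\Big\}=1+\zeta_j\big\{2dT-2\ell\beta_j(d^{-1}-d)Y\big\}.$$
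The last factor in braces is at most $3d$ in absolute value. The $\zeta_j$ are centered and orthogonal. So for fixed $\ell$, distinct likelihood ratios have inner product one, and each has second moment at most $1+9pd^2$.

For each $\ell$, the uniform mixture over $j$ of the $N$-fold products thus has $\chi^2$ divergence from the reference product at most
$$J^{-1}\exp(144nvd^2)\le J^{-1/2}.$$
For large $n$, the two mixtures are within total variation $1/2$. Their coefficients are separated by at least $2d^2$. Hence $R\ge d^2/4\gtrsim1\wedge(h^2/v)$. ∎
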